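# Filtered Mixed-Sample SGD: Minimax Transfer Rates in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study supervised transfer in linear regression when both the covariates and the regression vector change between source and target. Deng and Kpotufe showed that a mixed-sample SGD matches the better of the source-only and target-only rates, after order $n_P^2n_Q^2$ iterations and one projection. We improve both the rate and the cost. Our procedure determines in which directions the source should be trusted, using $\tilde O(n_P+n_Q+\kappa)$ stochastic gradients and no projection, where $\kappa$ is a condition number.

Our risk bound is never larger than theirs, up to a constant, and can be smaller by a factor of the dimension $d$. It is minimax optimal up to a universal constant for every pair of covariances and every trade-off curve between source and target risks. The procedure is told neither. We also show that weighted and constrained risk minimization can miss this rate by a factor $d^{1/3}$, even with oracle tuning. For Gaussian target covariates, we extend the guarantee to target samples much smaller than $d$.

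## 1 Introduction

In supervised transfer learning, a learner holds $n_P$ labeled examples from a source $P$ and $n_Q$ from a target $Q$, and is judged by its excess risk $\mathcal E_Q$ on the target. Deng and Kpotufe [1] asked whether a stochastic gradient method can profit from the source without being told how useful it is. For linear regression in $\mathbb R^d$, their main theorem gives, with probability $1-5\tau$,

$$
\mathcal E_Q(\hat\theta)\lesssim\min\{\epsilon_Q,\ \lambda_1\epsilon_P+\mathcal E_Q(\theta_P^*)\},\qquad \epsilon_\mu=\frac{\sigma^2(d+\log(1/\tau))}{n_\mu}.\tag{1}
$$

Here $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $\Sigma_P^{-1}\Sigma_Q$, and $\theta_P^*$ is the source regression vector. The required number of iterations grows like $(\epsilon_P\epsilon_Q)^{-2}$, and the procedure ends with a projection onto an empirical risk constraint.

The bound (1) treats the source as useful or useless as a whole. A single direction that the source covers poorly can make both $\lambda_1$ and $\mathcal E_Q(\theta_P^*)$ large. The bound then pays for learning all $d$ directions from the target, although only one needs to be relearned.

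We give a procedure that pays only for the directions it relearns. At constant confidence, its output satisfies, simultaneously for all $\theta\in\mathbb R^d$ and $0\le k\le d$,

$$
\mathcal E_Q(\hat\theta)\lesssim \mathcal E_Q(\theta)+\lambda_{k+1}\mathcal E_P(\theta)+\frac{\sigma^2k}{n_Q}+\sum_{i=1}^d\frac{\sigma^2\lambda_i}{n_P+n_Q\lambda_i},\tag{2}
$$

where $\lambda_{d+1}=0$. The choices $(k,\theta)=(0,\theta_P^*)$ and $(d,\theta_Q^*)$ already imply (1). Our results are as follows.

- The bound (2) is attained with a number of gradients that is nearly linear in $n_P+n_Q$, plus an additive condition number (Theorem 1).
- The bound is minimax optimal, including its dependence on the confidence level. Adaptation costs no logarithmic factor in risk (Theorem 2).
- The gain over (1) can be a factor $d$. It cannot be recovered by solving the convex program of [1] more accurately, or by retuning it (Proposition 1).
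- For Gaussian target covariates, the bound holds with one extra term even when $n_Q\ll d$ (Theorem 3).

There are two obstacles. First, the directions to relearn are generalized eigenvectors, and we want to avoid computing them. We isolate them approximately through a few mixed-sample regressions on relabeled data. Second, choosing $k$ requires noise estimates for all candidates at once, and a union bound over candidates would spoil the rate. We show that a single vector of synthetic Gaussian labels calibrates them all.

**Further Background.** Hanneke and Kpotufe [2, 3] introduced the constrained programs behind (1). They showed that rates of this form are the best expressible through their moduli of transfer in convex problems, and that such rates can also be reached by a validation test. The bound (2) is consistent with their lower bounds, because it uses spectral information that the moduli do not record. The one-projection approach has since been extended to nonconvex problems [4]. Kim [5] gives adaptive multi-task bounds in which the covariances enter through a scalar comparability constant.

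The closest statistical work is that of Zhang, Blanchet, Ghosh and Squillante [6]; see also [7, 8]. For fixed designs and a *known* bound on the target distance between the two regression vectors, they find the minimax expected risk by interpolating coordinatewise in the generalized eigenbasis. They remark that other known metrics diagonal in that basis can be handled similarly. We use the same basis in our analysis, and the last term of (2) appears in theirs. What is new here is a single estimator that is optimal over all trade-off curves, for random designs and with high probability, and that never computes the basis. When the regression vector is shared and the spectra are commuting power laws, rates faster than either sample alone are studied in [9].

Several of our tools come from elsewhere. Sharpening ridge regression into a spectral projection by a polynomial is due to Frostig, Musco, Musco and Sidford [10]. Our inner solver is loopless SVRG [11] with the sampling rule of [12]. The selection rule is that of Goldenshluger and Lepski [13]. The use of ordered filters follows Kneip [14], and random probes for traces go back to Girard [15]. Proposition 1 is a transfer analogue of the gap between ridge and principal component regression [16].

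## 2 Setup and Preliminaries

**Data Distributions.** For $\mu\in\{P,Q\}$, let $\Sigma_\mu=\mathbb E_\mu XX^\top$ and suppose $\mathbb E_\mu[Y\mid X]=X^\top\theta_\mu^*$. Write $\|v\|_A^2=v^\top Av$. The excess square-loss risk is then $\mathcal E_\mu(\theta)=\|\theta-\theta_\mu^*\|_{\Sigma_\mu}^2$. Throughout, $\tau\in(0,0.01]$, $L=\log(1/\tau)$ and $n=n_P+n_Q$.

**Assumption 1.** Given $X$, the noise $Y-X^\top\theta_\mu^*$ is centered and $\sigma$-sub-Gaussian. The matrix $\Sigma_P$ is invertible and $\Sigma_Q\ne0$.

**Empirical Quantities.** The independent samples $S_\mu\sim\mu^{n_\mu}$ have design matrices $\mathbf X_\mu$, labels $\mathbf y_\mu$, empirical risks $\hat R_\mu$ and least-squares solutions $\hat\theta_\mu$. Let $\hat\Sigma_\mu=\mathbf X_\mu^\top\mathbf X_\mu/n_\mu$.

**Assumption 2.** For each $\mu$, we have $\frac12\Sigma_\mu\preceq\hat\Sigma_\mu\preceq2\Sigma_\mu$ with probability at least $1-\tau/2$.

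The proof of (1) also relies on this concentration, in Lemmas 5 and 6 of [1]. It holds for bounded covariates once $n_\mu\gtrsim\sup_x x^\top\Sigma_\mu^\dagger x\cdot\log(d/\tau)$ [17], and for Gaussian covariates once $n_\mu\gtrsim\operatorname{rank}\Sigma_\mu+L$ [18].

**Relating $P$ to $Q$.** The eigenvalues $\lambda_i$ describe the change in covariates. The following curve describes the change in predictors.

**Definition 1 (Trade-off curve).** For $w\ge0$, let
$$K(w)=\min_\theta\{\mathcal E_Q(\theta)+w\,\mathcal E_P(\theta)\}.$$

The value $K(1)$ is an excess-risk version of the ideal joint error of [19]. As a function of $w$, $K$ is a quadratic form of Peetre's $K$-functional.

Let $\Delta=\theta_P^*-\theta_Q^*$. In a basis where $\Sigma_P=I$ and $\Sigma_Q=\operatorname{diag}(\lambda_i)$, minimizing coordinatewise gives, for $w>0$,

$$
K(w)=\sum_i\frac{\lambda_iw}{\lambda_i+w}\Delta_i^2.\tag{3}
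$$

Thus $K$ is concave and nondecreasing with $K(0)=0$. In particular $K(cw)\le cK(w)$ for $c\ge1$. Also $K(\lambda_1)\le\mathcal E_Q(\theta_P^*)\le2K(\lambda_1)$.

**Definition 2 (Transfer rate).** Let $\epsilon_Q(0)=0$ and $\epsilon_Q(k)=\sigma^2(k+L)/n_Q$ for $k\ge1$. Define

$$
\epsilon_{PQ}=\sum_{i=1}^d\frac{\sigma^2\lambda_i}{n_P+n_Q\lambda_i}+\frac{\sigma^2\lambda_1L}{n_P+n_Q\lambda_1},\qquad
\mathfrak R(K)=\epsilon_{PQ}+\min_{0\le k\le d}\{\epsilon_Q(k)+K(\lambda_{k+1})\}.
$$

**Additional Notation.** Let $H_w=\Sigma_Q+w\Sigma_P$. The quantities $\hat H_w,\hat\lambda_i,\hat K,\hat\epsilon_{PQ}$ are obtained by replacing each $\Sigma_\mu$ with $\hat\Sigma_\mu$ and keeping $\theta_\mu^*$ unchanged. We write $\lambda_{\min}^+$ for the least nonzero eigenvalue. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants only.

## 3 Procedure

**Mixed-Sample Regressions.** Every problem we solve has the form

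$$
\min_u\ \frac1{n_Q}\|\mathbf X_Qu-z_Q\|^2+\frac w{n_P}\|\mathbf X_Pu-z_P\|^2\tag{4}
$$

for a weight $w\ge0$ and label vectors $z_Q,z_P$. Algorithm 1 solves (4) to a tolerance $\delta$ fixed below. It uses $\gamma_w=w\lambda_{\min}(\hat\Sigma_P)$ for $w>0$ and $\gamma_0=\lambda_{\min}^+(\hat\Sigma_Q)$, which satisfy $\gamma_w\le\lambda_{\min}^+(\hat H_w)$.

> **Algorithm 1: $\mathsf{Mix}(w,z_Q,z_P)$**
>
> Set $h=\mathbf X_Q^\top z_Q/n_Q+w\mathbf X_P^\top z_P/n_P$, $u=\tilde u=0$ and $G=-h$. While $\|G\|^2>\gamma_w\delta^2$:
>
> 1. Choose $S_P$ with probability $w\operatorname{tr}\hat\Sigma_P/\operatorname{tr}\hat H_w$, and $S_Q$ otherwise. Draw $x$ from the chosen sample with probability proportional to $\|x\|^2$.
> 2. Set $u'=u-\frac16\big(xx^\top(u-\tilde u)/\|x\|^2+G/\operatorname{tr}\hat H_w\big)$.
> 3. With probability $1/n$, set $\tilde u=u$ and recompute $G=\hat H_w\tilde u-h$ in one pass over the data.
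> 4. Set $u=u'$.
>
> **Output:** $\tilde u$.

**Filtering.** Let $q=\lceil\log_4d\rceil$ and $N=2q+1$. Define the polynomial

$$
\phi(m)=\Pr\{\mathrm{Binomial}(N,m)>q\}=\sum_{t=1}^Nc_tm^t .
$$

The routine $\mathsf{Filter}(w,z)$ repeatedly refits its own target predictions. It computes
$$u_1=\mathsf{Mix}(w,z,0),\qquad u_t=\mathsf{Mix}(w,\mathbf X_Qu_{t-1},0)\quad(2\le t\le N),$$
and returns $\sum_tc_tu_t$. In effect, it fits $z$ in the directions with $\hat\lambda_i\gg w$ and ignores those with $\hat\lambda_i\ll w$. The tolerance is

$$
\delta=\frac{\delta_0}{N3^N},\qquad\text{where}\quad \delta_0^2=\frac{\sigma^2\operatorname{tr}\hat\Sigma_Q}{\operatorname{tr}(n_P\hat\Sigma_P+n_Q\hat\Sigma_Q)}.
$$

**Choosing the Directions.** Algorithm 2 starts from the pooled fit and corrects it along more and more directions. It measures the noise in each correction by filtering a vector of pure noise.

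> **Algorithm 2: Filtered Mixed-Sample SGD**
>
> Set $w_0=n_P/n_Q$ and draw $g\sim\mathcal N(0,\sigma^2I_{n_Q})$.
>
> 1. Let $\underline w=\lambda_{\min}^+(\hat\Sigma_Q)/\lambda_{\max}(\hat\Sigma_P)$. If $w_0\le2\underline w$, return $\mathsf{Mix}(0,\mathbf y_Q,0)$. Otherwise let $J\ge2$ be the least integer with $2^{-J}w_0\le\underline w$. Set $w_j=2^{-j}w_0$ for $j<J$, and $w_J=0$.
> 2. Set $\theta_0=\mathsf{Mix}(w_0,\mathbf y_Q,\mathbf y_P)$ and $v_0=0$.
> 3. For $j=1,\dots,J$, set
> $$\theta_j=\theta_0+\mathsf{Filter}(w_j,\mathbf y_Q-\mathbf X_Q\theta_0),$$
> $$v_j=\max\Big\{v_{j-1},\ 3\|\mathsf{Filter}(w_j,g)\|_{\hat\Sigma_Q}+8\sigma\sqrt{L/n_Q}\Big\}.$$
> 4. Let $U_j=\max_{l\ge j}\big(\|\theta_j-\theta_l\|_{\hat\Sigma_Q}-2v_l\big)_+$, and let $\hat\jmath$ minimize $U_j+2v_j$ over $0\le j\le J$.
>
> **Output:** $\hat\theta=\theta_{\hat\jmath}$.

Besides $\tau$, the procedure uses $\sigma$ and three extreme eigenvalues of the sample covariances. All of these also enter the parameter choices of [1].

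## 4 Main Results

Let $\kappa_\mu=\operatorname{tr}\hat\Sigma_\mu/\lambda_{\min}^+(\hat\Sigma_\mu)$. Set $\kappa=\max\{\kappa_P,\kappa_Q\}$ if $\hat\Sigma_Q$ is invertible, and $\kappa=\kappa_P+\kappa_Q\lambda_{\max}(\hat\Sigma_P)/\lambda_{\min}(\hat\Sigma_P)$ otherwise. With $\hat M_y$ the largest absolute label, all other problem parameters enter only through the logarithm

$$
\Xi=\log\frac{n\chi(1+\hat M_y/\sigma)}\tau,\qquad\text{where}\quad\chi=\frac{\operatorname{tr}\hat\Sigma_P+\operatorname{tr}\hat\Sigma_Q}{\min\{\lambda_{\min}(\hat\Sigma_P),\lambda_{\min}^+(\hat\Sigma_Q)\}}.
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) With probability at least $1-5\tau$, the output of Algorithm 2 satisfies*
$$\mathcal E_Q(\hat\theta)\lesssim\mathfrak R(K).$$

*(b) Given any samples with $\hat\Sigma_P\succ0$ and $\hat\Sigma_Q\neq0$, with probability at least $1-\tau$ the algorithm uses at most*
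$$T=O\big((n_P+n_Q+\kappa)\,\Xi^2\log(2d)\big)$$
*single-example gradients and $O(dT)$ arithmetic operations.*

Since $\epsilon_{PQ}\le\min\{\epsilon_Q,\lambda_1\epsilon_P\}$, taking $k=d$ and $k=0$ gives

$$
\mathfrak R(K)\le2\min\{\epsilon_Q,\ \lambda_1\epsilon_P+\mathcal E_Q(\theta_P^*)\}.
$$

So Theorem 1 contains the guarantee (1).

**Adaptivity.** Algorithm 2 is not given $K$. The next theorem shows that knowing an upper bound on the whole curve, together with both covariate distributions, would not improve the rate.

**Theorem 2.** *Fix $n_P,n_Q\ge1$ and any covariate distributions with $\Sigma_P$ invertible and $\Sigma_Q\ne0$. Let $K_0:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $K_0(0)=0$. For every estimator $\tilde\theta$, there are $\theta_P^*,\theta_Q^*$ with $K\le K_0$ such that, under $\mathcal N(0,\sigma^2)$ noise,*
$$\Pr\{\mathcal E_Q(\tilde\theta)\ge c\,\mathfrak R(K_0)\}>5\tau,$$
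*where $c>0$ is universal.*

Under Assumption 2, $\mathfrak R(K_0)$ is therefore the minimax rate over $\{K\le K_0\}$, and one procedure attains it for all $K_0$. For example, taking $K_0(w)=a$ for $w>0$ gives the class $\mathcal E_Q(\theta_P^*)\le a$. Taking $K_0(w)=bw$ gives the class in which some target minimizer has source excess risk at most $b$.

**Remark 1.** The dependence of $T$ on $n$ is optimal up to logarithms. When $P=Q$, the rate is $\sigma^2(d+L)/n$. A procedure that inspects $T$ examples can be simulated with $n_P=n_Q=T$, so Theorem 2 forces $T\gtrsim n$.

### 4.1 Comparison with Scalar Weighting

Consider three families of estimators indexed by $w\in[0,\infty]$:

$$
\arg\min_\theta\big\{\hat R_Q(\theta)+w\hat R_P(\theta)\big\},\qquad
\arg\min_\theta\big\{\hat R_Q(\theta)+w\|\theta-\hat\theta_P\|^2\big\},\qquad
\frac{\hat\theta_Q+w\hat\theta_P}{1+w}.\tag{5}
$$

By Lagrangian duality, the first family contains the solution of the convex program in [1] for every value of its slack. The second is hypothesis transfer.

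**Proposition 1.** *Let $\sigma=1$, $\tau=0.01$, $d\ge C$, $n_Q\ge Cd\log d$ and $n_P=dn_Q$, for a large universal $C$. For each $\Lambda\in[1,d]$ there is a pair $(P,Q)$ with bounded covariates, satisfying Assumptions 1 and 2, such that:*

*(i) $\mathfrak R(K)\lesssim1/n_Q$, whereas the right side of (1) is at least $\Lambda/n_Q$.*

*(ii) If $\Lambda=d^{1/3}$, then with probability at least $0.9$, all estimators in (5) simultaneously have $\mathcal E_Q\gtrsim d^{1/3}/n_Q$.*

### 4.2 Small Target Samples

Assumption 2 requires $n_Q\ge\operatorname{rank}\Sigma_Q$. For Gaussian target covariates we can drop this requirement by ending the grid early. Let $D(w)=\sum_i\lambda_i/(\lambda_i+w)$.

**Theorem 3.** *There is a universal $c>0$ for which the following holds. Suppose Assumption 1 holds, Assumption 2 holds for $P$, and $X\sim\mathcal N(0,\Sigma_Q)$ under $Q$. Suppose also that*
$$\max\{L,D(w_0)\}\le cn_Q<\operatorname{rank}(\Sigma_Q)/1000 .$$
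*Replace Step 1 of Algorithm 2 by the following rule: set $w_j=2^{-j}w_0$, and let $J$ be the first $j\ge1$ with $\|\mathsf{Mix}(w_j,g,0)\|_{\hat H_{w_j}}^2\ge64c\sigma^2$. Then with probability at least $1-9\tau$,*
$$\mathcal E_Q(\hat\theta)\lesssim\mathfrak R(K)+K(\omega),\qquad\text{where }\omega\text{ solves }D(\omega)=cn_Q .$$

If only the rank condition fails, Theorem 1 applies instead. If $D(w_0)>cn_Q$, then $\epsilon_{PQ}>c\sigma^2$, and Theorem 2 rules out a risk much below $\sigma^2$. The bound is optimal whenever $K(\omega)\lesssim\mathfrak R(K)$. We do not claim that the extra term is necessary.

As an example, take $\lambda_1=d$ and $\lambda_i=1$ for $i\ge2$. Let $\Delta$ lie along the first direction with $\mathcal E_Q(\theta_P^*)=\sigma^2$, and let $n_Q\le d$ and $n_P\ge dn_Q$. Then $K(w)\le\sigma^2w/d$ and $\omega\lesssim d/n_Q$. The risk is $O(\sigma^2L/n_Q)$ however large $d$ is, while the right side of (1) is at least $\sigma^2$.

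## 5 Analysis Overview

This section proves Theorem 1. The proofs of Lemmas 1 and 3 are in Appendix A, and the other results of Section 4 are proved in Appendix B.

Condition on covariates with $\hat\Sigma_P\succ0$ and $r=\operatorname{rank}\hat\Sigma_Q\geq1$. Choose a basis $b_1,\dots,b_d$ with
$$b_i^\top\hat\Sigma_Pb_l=\mathbb 1\{i=l\},\qquad b_i^\top\hat\Sigma_Qb_l=\hat\lambda_i\mathbb 1\{i=l\}.$$
Coordinates of vectors in $\mathbb R^d$, such as $\Delta_i$, now refer to this basis. The vectors $p_i=\mathbf X_Qb_i/\sqrt{n_Q\hat\lambda_i}$ for $i\le r$ are orthonormal. For $z\in\mathbb R^{n_Q}$, we write $z_i=\langle p_i,z\rangle$.

Set $m_i(w)=\hat\lambda_i/(\hat\lambda_i+w)$ for $i\le r$, and $m_i(w)=0$ for $i>r$. We have

$$
\hat\lambda_r\ge\underline w,\qquad\delta_0^2\le\min\{\hat\epsilon_{PQ},\ \sigma^2/n_Q\}.\tag{6}
$$

The first inequality follows from $\hat\Sigma_Q^{1/2}\hat\Sigma_P^{-1}\hat\Sigma_Q^{1/2}\succeq\hat\Sigma_Q/\lambda_{\max}(\hat\Sigma_P)$. The second follows from $\operatorname{tr}\hat\Sigma_Q\le\hat\lambda_1\operatorname{tr}\hat\Sigma_P$.

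### 5.1 Convergence Analysis

The stopping rule of $\mathsf{Mix}$ certifies its accuracy. Its randomness therefore matters only for the running time.

**Lemma 1.** *Let $u^*$ minimize (4), and let $\kappa_w=\operatorname{tr}\hat H_w/\lambda_{\min}^+(\hat H_w)$. Almost surely, $\mathsf{Mix}$ stops and its output satisfies $\|\tilde u-u^*\|_{\hat H_w}\le\delta$. With probability at least $1-\tau'$, the number of gradients it uses is*

$$
O\left((n+\kappa_w)\log\left[\frac2{\tau'}\Big(1+\frac{\kappa_w\operatorname{tr}\hat H_w\,\|u^*\|_{\hat H_w}^2}{\gamma_w\delta^2}\Big)\right]\right).
$$

The polynomial $\phi$ is nondecreasing from $[0,1]$ onto $[0,1]$, and satisfies

$$
\phi(m)\le2m,\qquad1-\phi(m)\le2(1-m),\qquad\phi(m)^2\le m^2/d\ \text{ if }m\le1/8.\tag{7}
$$

The first two bounds are Markov's inequality for the numbers of successes and failures. The third follows from $\phi(m)\le\binom N{q+1}m^{q+1}\le m(4m)^q$.

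**Lemma 2.** *Let $F_wz=\sum_{i\le r}\phi(m_i(w))\,z_ib_i/\sqrt{n_Q\hat\lambda_i}$. Then $\|\mathsf{Filter}(w,z)-F_wz\|_{\hat H_w}\le\delta_0$.*

*Proof.* Let $u_t^\circ=\sum_{i\le r}m_i(w)^tz_ib_i/\sqrt{n_Q\hat\lambda_i}$, so that $F_wz=\sum_tc_tu_t^\circ$. The vector $u_1^\circ$ minimizes (4) with labels $(z,0)$.

With labels $(\mathbf X_Qu,0)$, a minimizer is obtained by multiplying coordinate $i$ of $u$ by $m_i(w)$. This map is nonexpansive in $\|\cdot\|_{\hat H_w}$. By Lemma 1 and induction, $\|u_t-u_t^\circ\|_{\hat H_w}\le t\delta$.

Expanding the binomial probabilities gives $\sum_t|c_t|\le\sum_s\binom Ns2^{N-s}=3^N$. The total error is at most $N3^N\delta=\delta_0$. ∎

**Proof of Theorem 1(b).** We have $\underline w\ge1/\chi$, $w_0\le n$ and $d\le\chi$. Hence $J=O(\Xi)$, and there are at most $1+2NJ=O(\Xi\log(2d))$ calls to $\mathsf{Mix}$.

Every weight used is either $0$ or larger than $\underline w$. If $\hat\Sigma_Q$ is invertible, then $\lambda_{\min}(\hat H_w)\ge\lambda_{\min}(\hat\Sigma_Q)+w\lambda_{\min}(\hat\Sigma_P)$ gives $\kappa_w\le\kappa$. Otherwise $\kappa_w\le\operatorname{tr}\hat H_w/\gamma_w\le\kappa$.

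It remains to bound the logarithm in Lemma 1. We have $\kappa_w\le\operatorname{tr}\hat H_w/\gamma_w\le\chi^2$ and $\delta_0^2\ge\sigma^2/(n\chi)$, and $N3^N$ is polynomial in $d$. Also,
$$\|u^*\|_{\hat H_w}^2\le\|z_Q\|^2/n_Q+w\|z_P\|^2/n_P .$$
For calls with the observed labels, this is at most $n\hat M_y^2$. Inside $\mathsf{Filter}(w,z)$, it gives $\|u^*\|_{\hat H_w}\le\|z\|/\sqrt{n_Q}+N\delta$ by induction. The two inputs to $\mathsf{Filter}$ satisfy $\|\mathbf y_Q-\mathbf X_Q\theta_0\|/\sqrt{n_Q}\le2\sqrt n\hat M_y+\delta$ and, with probability $1-\tau/2$, $\|g\|^2/n_Q\lesssim\sigma^2L$.

Splitting the remaining failure probability $\tau/2$ among the calls, each logarithm is $O(\Xi)$. Each gradient costs $O(d)$ operations. Step 4 costs $O(ndJ+nJ^2)$, which is within the bound. ∎

### 5.2 Generalization Analysis

Let $\varepsilon\in\mathbb R^n$ stack the source and target noise, and let $\xi$ be its target part. Stacking $\mathbf X_Pb_i$ and $\mathbf X_Qb_i$ and dividing by $\sqrt{n_P+n_Q\hat\lambda_i}$ gives $d$ orthonormal vectors. Let $\zeta_i$ be the coordinates of $\varepsilon$ along them.

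The next lemma controls all monotone filters on a single event.

**Lemma 3.** *With probability at least $1-4\tau$, the following hold for all sequences $\alpha_1\ge\alpha_2\ge\dots\ge0$ at once:*

$$
\max\Big\{\sum_{i\le r}\alpha_i\xi_i^2,\ \sum_{i\le r}\alpha_ig_i^2\Big\}\le\sigma^2\Big(5\sum_{i\le r}\alpha_i+3\alpha_1L\Big),\qquad
\sum_{i\le d}\alpha_i\zeta_i^2\le\sigma^2\Big(5\sum_{i\le d}\alpha_i+3\alpha_1L\Big),
$$

$$
\sum_{i\le r}\alpha_ig_i^2\ge\sigma^2\Big(\frac23\sum_{i\le r}\alpha_i-2\alpha_1L\Big).
$$

We work on this event. The next two lemmas hold for any decreasing grid with $w_1=w_0/2$, so they also apply to Theorem 3.

Put $\phi_{i0}=0$ and $\phi_{ij}=\phi(m_i(w_j))$ for $j\ge1$. These numbers are nonincreasing in $i$ and nondecreasing in $j$. Coordinate $i$ of the exact pooled solution differs from that of $\theta_Q^*$ by
$$(1-m_i(w_0))\Delta_i+\zeta_i\big/\sqrt{n_P+n_Q\hat\lambda_i}.$$
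Since $\mathbf y_Q-\mathbf X_Q\theta_0=\xi-\mathbf X_Q(\theta_0-\theta_Q^*)$, Lemmas 1 and 2 give

$$
\theta_j-\theta_Q^*=B_j+Z_j+W_j+e_j,\qquad\|e_j\|_{\hat H_{w_j}}\le2\delta_0,\tag{8}
$$

where

$$
B_j=\sum_i(1-\phi_{ij})(1-m_i(w_0))\Delta_ib_i,\qquad
Z_j=\sum_i\frac{(1-\phi_{ij})\zeta_i\,b_i}{\sqrt{n_P+n_Q\hat\lambda_i}},\qquad
W_j=\sum_{i\le r}\frac{\phi_{ij}\xi_i\,b_i}{\sqrt{n_Q\hat\lambda_i}}.
$$

Define the nonincreasing sequence
$$\beta_j=\Big(\sum_i\hat\lambda_i(1-\phi_{ij})^2\Delta_i^2\Big)^{1/2}+5\sqrt{\hat\epsilon_{PQ}}.$$

**Lemma 4 (Selection).** *For every $0\le j\le J$,*

$$
\|\theta_j-\theta_Q^*\|_{\hat\Sigma_Q}\le\beta_j+v_j,\qquad
\|\hat\theta-\theta_j\|_{\hat\Sigma_Q}\le4(\beta_j+v_j),\qquad
v_{\hat\jmath}\le\beta_j+v_j.
$$

*Proof.* Lemma 3 with $\alpha_i=\hat\lambda_i/(n_P+n_Q\hat\lambda_i)$ gives $\|Z_j\|_{\hat\Sigma_Q}^2\le5\hat\epsilon_{PQ}$. Together with (6), this yields $\|B_j+Z_j+e_j\|_{\hat\Sigma_Q}\le\beta_j$.

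We have $W_0=0$. For $j\ge1$, take $\alpha_i=\phi_{ij}^2$ in the upper bound for $\xi$ and the lower bound for $g$. This gives

$$
\|W_j\|_{\hat\Sigma_Q}^2\le7.5\,\|F_{w_j}g\|_{\hat\Sigma_Q}^2+18\sigma^2L/n_Q .
$$

By Lemma 2 and (6), $\|W_j\|_{\hat\Sigma_Q}\le v_j$. This proves the first claim.

For $l\ge j$, it follows that $\|\theta_j-\theta_l\|_{\hat\Sigma_Q}\le2\beta_j+2v_l$. Thus $U_j\le2\beta_j$, and
$$U_{\hat\jmath}+2v_{\hat\jmath}\le U_j+2v_j\le2(\beta_j+v_j).$$
This gives the third claim. The second follows because $\|\theta_{\hat\jmath}-\theta_j\|_{\hat\Sigma_Q}\le U_{\min(j,\hat\jmath)}+2v_{\max(j,\hat\jmath)}$. ∎

**Lemma 5 (Bias and noise).** *We have $\beta_0^2\lesssim\|\Delta\|_{\hat\Sigma_Q}^2+\hat\epsilon_{PQ}$, and $\beta_j^2\lesssim\hat K(w_j)+\hat\epsilon_{PQ}$ for $j\ge1$. If $j,k\ge1$ and either $j=1$ or $w_j\ge7\hat\lambda_{k+1}$, then $v_j^2\lesssim\epsilon_Q(k)+\hat\epsilon_{PQ}$.*

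*Proof.* The bound on $\beta_0$ is immediate. For $j\ge1$, use $(1-\phi_{ij})^2\le2(1-m_i(w_j))$ and the empirical version of (3).

By Lemmas 2 and 3 and the monotonicity of $\phi_{ij}$ in $j$,
$$v_j^2\lesssim\frac{\sigma^2}{n_Q}\Big(\sum_i\phi_{ij}^2+L\Big).$$
If $w_j\ge7\hat\lambda_{k+1}$, then $m_i(w_j)\le1/8$ for $i>k$, and (7) gives $\sum_i\phi_{ij}^2\le k+1$. If $j=1$, then $\phi_{i1}^2\le2m_i(w_0/2)\le4m_i(w_0)$, and $\sigma^2\sum_im_i(w_0)/n_Q\le\hat\epsilon_{PQ}$. ∎

**Proof of Theorem 1(a).** The events of Assumption 2 and Lemma 3 hold together with probability at least $1-5\tau$. On them, the Courant–Fischer theorem gives $\hat\lambda_i\le4\lambda_i$. We also have

$$
\hat\epsilon_{PQ}\le4\epsilon_{PQ},\qquad\hat K\le2K,\qquad\mathcal E_Q(\hat\theta)\le2\|\hat\theta-\theta_Q^*\|_{\hat\Sigma_Q}^2 .
$$

Suppose first that the algorithm returns in Step 1. Then $\hat\lambda_r\ge w_0/2$ by (6), so $\epsilon_Q(r)\le3\hat\epsilon_{PQ}$. Lemmas 1 and 3 give $\|\hat\theta-\theta_Q^*\|_{\hat\Sigma_Q}^2\lesssim\epsilon_Q(r)\lesssim\epsilon_{PQ}$.

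Otherwise, Lemma 4 gives $\mathcal E_Q(\hat\theta)\lesssim\min_j(\beta_j^2+v_j^2)$. We exhibit a suitable $j$ for each $k$. For $k=0$, take $j=0$ and use $\|\Delta\|_{\hat\Sigma_Q}^2\le4K(\lambda_1)$.

For $k\ge1$, take the least $j\ge1$ with $w_j\le14\hat\lambda_{k+1}$. It exists because $w_J=0$. We claim that $j=1$ or $w_j\ge7\hat\lambda_{k+1}$. This is clear if $\hat\lambda_{k+1}=0$. If $\hat\lambda_{k+1}>0$ and $j\ge2$, then
$$2^{-j}w_0=w_{j-1}/2>7\hat\lambda_{k+1}>\underline w .$$
So $j<J$ and $w_j=2^{-j}w_0$, which proves the claim. Lemma 5 now yields

$$
\beta_j^2+v_j^2\lesssim\epsilon_{PQ}+\epsilon_Q(k)+K(56\lambda_{k+1})\lesssim\epsilon_{PQ}+\epsilon_Q(k)+K(\lambda_{k+1}).
$$

Minimizing over $k$ completes the proof. ∎

## 6 Conclusion

In linear regression, the spectrum of $\Sigma_P^{-1}\Sigma_Q$ and the trade-off curve $K$ together determine the minimax transfer rate. A scalar weighting of the two samples can miss this rate, while polylogarithmically many mixed-sample runs attain it adaptively. Our results concern the square loss and do not extend the general-loss results of [1]. It remains open to obtain such rates for other convex losses, and to decide whether the term $K(\omega)$ in Theorem 3 is necessary.

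## References

1. Y. Deng and S. Kpotufe. Mixed-sample SGD: an end-to-end analysis of supervised transfer learning. NeurIPS, 2025. arXiv:2507.04194.
2. S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. NeurIPS, 2019.
3. S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.
4. Y. Deng, M. M. Kalan, E. J. Neugut and M. Mahdavi. Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099.
5. S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126.
6. X. Zhang, J. Blanchet, S. Ghosh and M. S. Squillante. A class of geometric structures in transfer learning: minimax bounds and optimality. AISTATS, 2022.
7. S. M. Mousavi Kalan, Z. Fabian, A. S. Avestimehr and M. Soltanolkotabi. Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks. NeurIPS, 2020.
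8. Q. Lei, W. Hu and J. D. Lee. Near-optimal linear regression under distribution shift. ICML, 2021.
9. Y. Shabanzadeh, D. Wu and M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.
10. R. Frostig, C. Musco, C. Musco and A. Sidford. Principal component projection without principal component analysis. ICML, 2016.
11. D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.
12. T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl., 2009.
13. A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Statist., 2011.
14. A. Kneip. Ordered linear smoothers. Ann. Statist., 1994.
15. D. Girard. A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. Numer. Math., 1989.
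16. P. Dhillon, D. Foster, S. Kakade and L. Ungar. A risk comparison of ordinary least squares vs ridge regression. JMLR, 2013.
17. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
18. V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.
19. S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. Machine Learning, 2010.
20. D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.
21. A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
22. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

## A Missing Proofs in Section 5

**Proof of Lemma 1.** Write $H=\hat H_w$. The iterates stay in the range of $H$, and we may take $u^*$ there too. Since $G=H(\tilde u-u^*)$, at termination
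$$\|\tilde u-u^*\|_H^2\le\|G\|^2/\gamma_w\le\delta^2 .$$

To bound the time, let the loop run without stopping. Put $A=H/\operatorname{tr}H$ and $\Pi=xx^\top/\|x\|^2$. The sampling rule gives $\mathbb E\Pi=\mathbb E\Pi^2=A$. With $e=u-u^*$ and $f=\tilde u-u^*$, one step maps $e$ to $e'=e-\frac16(\Pi e-(\Pi-A)f)$. Conditionally on the past,

$$
\mathbb E\|e'\|^2\le\|e\|^2-\tfrac13\|e\|_A^2+\tfrac1{18}\big(\|e\|_A^2+\|f\|_A^2\big),\qquad
\mathbb E\|f'\|_A^2=(1-\tfrac1n)\|f\|_A^2+\tfrac1n\|e\|_A^2 .
$$

Therefore $\Phi=\|e\|^2+\frac n9\|f\|_A^2$ satisfies

$$
\mathbb E\Phi'\le\Phi-\tfrac16\|e\|_A^2-\tfrac1{18}\|f\|_A^2\le\Big(1-\frac1{6(n+\kappa_w)}\Big)\Phi .
$$

Initially $\Phi\le(\kappa_w+n/9)\|u^*\|_A^2$, and at all times $\|G\|^2\le9(\operatorname{tr}H)^2\Phi/n$. After $t$ steps,

$$
\mathbb E\|G\|^2\le10\kappa_w\operatorname{tr}H\,\|u^*\|_H^2\,\exp\Big(-\frac t{6(n+\kappa_w)}\Big).
$$

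Markov's inequality now bounds the probability that the loop has not stopped by step $t$. By Chernoff's bound, the first $t$ steps include at most $2t/n$ full passes, except with probability $\exp(-t/(3n))$. They then cost $O(n+t)$ gradients. Taking $t$ of the stated order proves the lemma. ∎

**Proof of Lemma 3.** We use the following consequence of [20]. If $\varepsilon$ has independent centered $\sigma$-sub-Gaussian entries, then for every fixed matrix $A$ and $t>0$,

$$
\Pr\big\{\|A\varepsilon\|^2>\sigma^2(2\|A\|_F^2+3t\|A\|^2)\big\}\le e^{-t}.\tag{9}
$$

Apply (9) to a rank-$k$ projection with $t=k+L$. Since $\sum_{k\ge1}e^{-k}<1$, with probability at least $1-\tau$ we have $\sum_{i\le k}\xi_i^2\le\sigma^2(5k+3L)$ for all $k$. The same holds for $g$ and for $\zeta$.

Next, $\exp\big(\frac12\sum_{i\le k}(\log2-g_i^2/\sigma^2)\big)$ is a nonnegative martingale in $k$ with mean one. By the maximal inequality, with probability at least $1-\tau$ we have $\sum_{i\le k}g_i^2\ge\sigma^2(\frac23k-2L)$ for all $k$.

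In each of the four cases, multiply the $k$-th inequality by $\alpha_k-\alpha_{k+1}\ge0$ and sum over $k$, treating $\alpha$ as zero past the last index. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 2

Choose a basis $a_1,\dots,a_d$ in which $\Sigma_P=I$ and $\Sigma_Q=\operatorname{diag}(\lambda_i)$. For signs $s\in\{\pm1\}^k$, consider
$$\theta_Q^*=\sum_{i\le k}s_it_ia_i,\qquad\text{with either }\theta_P^*=\theta_Q^*\text{ or }\theta_P^*=0 .$$
Flipping $s_i$ changes the law of the data. The KL divergence is $2t_i^2(n_P+n_Q\lambda_i)/\sigma^2$ in the first case and $2t_i^2n_Q\lambda_i/\sigma^2$ in the second.

If $\tilde s_i$ is the sign of coordinate $i$ of $\tilde\theta$, then

$$
\mathcal E_Q(\tilde\theta)\ge V:=\sum_{i\le k}\lambda_it_i^2\,\mathbb 1\{\tilde s_i\ne s_i\}.
$$

Let $\bar V=\sum_{i\le k}\lambda_it_i^2$. We use two standard testing arguments [21, Chapter 2].

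- **(A)** Suppose every flip has divergence at most $1/8$. By Pinsker's inequality, under uniform signs each $s_i$ is missed with probability at least $3/8$. Since $V\le\bar V$, some $s$ has $\Pr\{V\ge\bar V/8\}\ge1/4>5\tau$.
- **(B)** Suppose $k=1$ and the divergence is at most $L/4$. By the Bretagnolle–Huber inequality, some $s$ has $\Pr\{V=\bar V\}\ge\frac14e^{-L/4}>5\tau$. The last step uses $\tau\le0.01$.

First take $\theta_P^*=\theta_Q^*$, so that $K=0$. Apply (A) with $k=d$ and $t_i^2=\sigma^2/(16(n_P+n_Q\lambda_i))$. Apply (B) with $t_1^2=\sigma^2L/(8(n_P+n_Q\lambda_1))$. The larger of the two resulting bounds is of order $\epsilon_{PQ}$.

Now take $\theta_P^*=0$ and any $k\ge1$ with $\lambda_k>0$. If $\bar V\le K_0(\lambda_k)$, then (3) and the concavity and monotonicity of $K_0$ give

$$
K(w)\le\bar V\min\{1,w/\lambda_k\}\le K_0(w)\qquad\text{for all }w.
$$

We may therefore apply (A) with $\lambda_it_i^2=\min\{K_0(\lambda_k)/k,\ \sigma^2/(16n_Q)\}$ for $i\le k$. We may also apply (B) with $\lambda_1t_1^2=\min\{K_0(\lambda_1),\ \sigma^2L/(8n_Q)\}$. The larger of these two bounds is at least a constant times
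$$\nu_k:=\min\{K_0(\lambda_k),\epsilon_Q(k)\}.$$
If $\lambda_k=0$, then $\nu_k=0$. We thus have a lower bound of order $\epsilon_{PQ}+\nu$, where $\nu=\max_{1\le k\le d}\nu_k$.

Finally, let $k$ be the largest index with $\epsilon_Q(k)\le K_0(\lambda_k)$, or $k=0$ if there is none. Then $\epsilon_Q(k)\le\nu$. Moreover, $K_0(\lambda_{k+1})$ equals $\nu_{k+1}$ if $k<d$, and equals $0$ if $k=d$. Hence $\mathfrak R(K_0)\le\epsilon_{PQ}+2\nu$. ∎

### B.2 Proof of Proposition 1

Let $\lambda_1=\Lambda$ and $\lambda_i=1$ for $i\ge2$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and draw $i$ uniformly from $\{1,\dots,d\}$. Set $X=\sqrt d\,\mathbf e_i$ under $Q$ and $X=\sqrt{d/\lambda_i}\,\mathbf e_i$ under $P$. Use standard Gaussian noise, with $\theta_P^*=0$ and $\theta_Q^*=\sqrt{\Lambda/n_Q}\,\mathbf e_1$.

Then $\Sigma_Q=I$ and $\Sigma_P=\operatorname{diag}(1/\lambda_i)$. The sample covariances are diagonal, and Assumption 2 follows from Chernoff's bound on the counts.

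*(i)* We have $K(\lambda_2)=\Lambda/((1+\Lambda)n_Q)$ and $\epsilon_{PQ}\le(2+L)/n_Q$. Taking $k=1$ gives $\mathfrak R(K)\lesssim1/n_Q$. On the other hand, $\epsilon_Q\ge d/n_Q$ and $\mathcal E_Q(\theta_P^*)=\Lambda/n_Q$.

*(ii)* Condition on covariates in the event of Assumption 2. The errors of $\hat\theta_Q$ are independent centered Gaussians with variances in $[1/(2n_Q),2/n_Q]$, and $\mathbb E\|\hat\theta_P\|^2\le4/n_Q$. By Markov's and Chebyshev's inequalities, with overall probability at least $0.9$,

$$
\|\hat\theta_P\|\le\frac{20}{\sqrt{n_Q}},\qquad|\hat\theta_{Q,1}-\theta_{Q,1}^*|\le\frac{20}{\sqrt{n_Q}},\qquad\sum_{i\ge2}\hat\theta_{Q,i}^2\ge\frac d{4n_Q}.
$$

Each estimator in (5) has coordinates $\pi_i\hat\theta_{Q,i}+(1-\pi_i)\hat\theta_{P,i}$ with $\pi_i\in[0,1]$. In the three families, the odds $\pi_i/(1-\pi_i)$ are respectively
$$\frac{\hat\Sigma_{Q,ii}}{w\hat\Sigma_{P,ii}},\qquad\frac{\hat\Sigma_{Q,ii}}w,\qquad\frac1w .$$
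In each case, the odds at $i\ge2$ are at least $1/(16\Lambda)$ times the odds at $i=1$.

If $\pi_1\le1/2$, the error in the first coordinate is at least $(\sqrt\Lambda/2-40)/\sqrt{n_Q}$. If $\pi_1>1/2$, then $\pi_i\ge1/(17\Lambda)$ for all $i\ge2$. The error in those coordinates then has norm at least $(\sqrt d/(34\Lambda)-20)/\sqrt{n_Q}$.

For $\Lambda=d^{1/3}$ and large $d$, both quantities are of order $d^{1/6}/\sqrt{n_Q}$. ∎

### B.3 Proof of Theorem 3

We use two facts about the sample second-moment matrix $\hat\Gamma$ of $n_Q$ independent $\mathcal N(0,\Gamma)$ vectors. By [18], with probability at least $1-\tau$,

$$
\|\hat\Gamma-\Gamma\|\lesssim\sqrt{\|\Gamma\|s}+s,\qquad s=(\operatorname{tr}\Gamma+L\|\Gamma\|)/n_Q.\tag{10}
$$

By [22, Lemma 1], with probability at least $1-2e^{-n_Q/16}$,

$$
\tfrac12\operatorname{tr}\Gamma\le\operatorname{tr}\hat\Gamma\le2\operatorname{tr}\Gamma.\tag{11}
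$$

**Step 1: the design.** Define $\omega'$ by $D(\omega')=1000cn_Q$, so that $0<\omega'<\omega\le w_0$. The matrix $\Gamma_w=H_w^{-1/2}\Sigma_QH_w^{-1/2}$ has trace $D(w)$ and norm at most one.

Since $D(\omega'/2)\le2000cn_Q$, for small $c$ the bound (10) gives $\pm(\hat\Sigma_Q-\Sigma_Q)\preceq\frac12H_{\omega'/2}$. Combining this with Assumption 2 for $P$,

$$
\tfrac14H_w\preceq\hat H_w\preceq3H_w\qquad\text{for all }w\ge\omega'/2.\tag{12}
$$

Let $\hat D(w)=\sum_im_i(w)=\operatorname{tr}(\hat H_w^{-1}\hat\Sigma_Q)$. By (11) and (12),
$$\tfrac16D(w)\le\hat D(w)\le8D(w)\qquad\text{for }w\in\{\omega',\omega,w_0\}.$$
A second use of (10) gives $m_1(w_0)\le4\|\hat\Gamma_{w_0}\|\lesssim\|\Gamma_{w_0}\|+D(w_0)/n_Q$. As $L\le n_Q$,

$$
\hat\epsilon_{PQ}=\frac{\sigma^2}{n_Q}\big(\hat D(w_0)+Lm_1(w_0)\big)\lesssim\frac{\sigma^2}{n_Q}\big(D(w_0)+L\|\Gamma_{w_0}\|\big)=\epsilon_{PQ}.
$$

**Step 2: where the grid ends.** Work on the event of Lemma 3. With an exact solver, the stopping statistic would equal $\sum_{i\le r}m_i(w)g_i^2/n_Q$. By Lemma 3 and Step 1, this is at most $43c\sigma^2$ for $w\ge\omega$, and at least $100c\sigma^2$ for $w\le\omega'$.

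The solver changes the square root of the statistic by at most $\delta\le\sigma\sqrt c$. Hence $\omega'/2\le w_J<\omega$. By (12),

$$
\|u\|_{\Sigma_Q}^2\le4\|u\|_{\hat H_{w_l}}^2\qquad\text{for all }u\text{ and }0\le l\le J.\tag{13}
$$

**Step 3: a good candidate.** Let $\rho=\mathfrak R(K)+K(\omega)$, and let $k$ attain the minimum in Definition 2. We choose a deterministic index $j$ and a deterministic splitting $\Delta=\Delta^Q+\Delta^P$.

If $k=0$, take $j=0$ and $\Delta^P=0$.

If $k\ge1$, let $w^*=\max\{\lambda_{k+1},\omega\}$, and choose the splitting so that $\|\Delta^Q\|_{\Sigma_Q}^2+w^*\|\Delta^P\|_{\Sigma_P}^2=K(w^*)$. Let $j$ be the least positive index with $w_j\le168w^*$. Step 2 gives $j\le J$. By (12) and Courant–Fischer, $\hat\lambda_{k+1}\le6(\lambda_{k+1}+\omega)\le12w^*$. Thus $j=1$ or $w_j\ge7\hat\lambda_{k+1}$.

In both cases, (11) applied to the scalar $X^\top\Delta^Q$ gives

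$$
\|\Delta^Q\|_{\Sigma_Q}^2+\|\Delta^Q\|_{\hat\Sigma_Q}^2+w_j\|\Delta^P\|_{\hat\Sigma_P}^2\lesssim\rho.\tag{14}
$$

In particular $\hat K(w_j)\lesssim\rho$, and Lemma 5 yields $(\beta_j+v_j)^2\lesssim\rho$.

**Step 4: filtered vectors.** Let $\mathcal I=\{i\le r:m_i(w_J)<1/8\}$. Suppose $u=\sum_{i\le r}\psi_iz_ib_i/\sqrt{n_Q\hat\lambda_i}$ with $|\psi_i|\le\phi_{iJ}$. By (7),

$$
\|u\|_{\hat H_{w_J}}^2=\sum_{i\le r}\frac{\psi_i^2z_i^2}{n_Q\,m_i(w_J)}\le8\|u\|_{\hat\Sigma_Q}^2+\frac1{dn_Q}\sum_{i\in\mathcal I}z_i^2.\tag{15}
$$

For $z=\xi$, Lemma 3 bounds the last term by $\sigma^2(5+3L)/n_Q\le v_1^2$.

**Step 5: the risk of $\theta_j$.** We bound each term of (8) in the norm $\|\cdot\|_{\Sigma_Q}$.

The term $e_j$ is handled by (6) and (13). Next, $W_0=0$. For $j\ge1$, the proof of Lemma 4 gives $\|W_j\|_{\hat\Sigma_Q}\le v_j$, so (13) and (15) give $\|W_j\|_{\Sigma_Q}^2\lesssim v_j^2$.

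Given the covariates, $Z_j=A\varepsilon$ for a fixed matrix $A$ with
$$AA^\top\preceq(n_Q\hat H_{w_0})^{-1}\preceq4(n_QH_{w_0})^{-1}.$$
Applying (9) to $\Sigma_Q^{1/2}A$ gives $\|Z_j\|_{\Sigma_Q}^2\le12\epsilon_{PQ}$ with probability at least $1-\tau$.

Finally, $B_j=\mathsf S\Delta$, where $\mathsf S$ multiplies coordinate $i$ by $s_i=(1-\phi_{ij})(1-m_i(w_0))\in[0,1]$. By (7), $1-s_i\le3m_i(w_j)$, and $s_i\le2(1-m_i(w_j))$ when $j\ge1$. Since $\Delta^P=0$ when $j=0$, in all cases

$$
\|(I-\mathsf S)\Delta^Q\|_{\hat H_{w_j}}^2\le3\|\Delta^Q\|_{\hat\Sigma_Q}^2,\qquad
\|\mathsf S\Delta^P\|_{\hat H_{w_j}}^2\le2w_j\|\Delta^P\|_{\hat\Sigma_P}^2 .
$$

Write $B_j=\Delta^Q-(I-\mathsf S)\Delta^Q+\mathsf S\Delta^P$. Then (13) and (14) give $\|B_j\|_{\Sigma_Q}^2\lesssim\rho$. Altogether, $\mathcal E_Q(\theta_j)\lesssim\rho$.

**Step 6: the selected candidate.** We may assume $\hat\jmath\ne j$. One of these two indices is positive, so Lemma 4 gives $v_1\le\beta_j+v_j$.

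Up to an error of $\hat H_{w_J}$-norm at most $2\delta_0$, the vector $\hat\theta-\theta_j$ has the form considered in Step 4, with
$$\psi_i=\phi_{i\hat\jmath}-\phi_{ij},\qquad z_i=\xi_i-\sqrt{n_Q\hat\lambda_i}\,(\theta_0-\theta_Q^*)_i .$$
For $i\in\mathcal I$ we have $\phi_{ij}\le1/8$. Using (8) at index $0$,

$$
\sum_{i\in\mathcal I}\hat\lambda_i(\theta_0-\theta_Q^*)_i^2\lesssim\sum_{i\in\mathcal I}\hat\lambda_i\Delta_i^2+\hat\epsilon_{PQ}\lesssim\beta_j^2 .
$$

Now (13), (15) and Lemma 4 give $\|\hat\theta-\theta_j\|_{\Sigma_Q}^2\lesssim(\beta_j+v_j)^2\lesssim\rho$. With Step 5, this proves $\mathcal E_Q(\hat\theta)\lesssim\rho$.

We used Assumption 2 for $P$, the bound (10) twice, the bound (11) four times, Lemma 3, and one further application of (9). For small $c$, the total failure probability is at most $7.5\tau+8e^{-n_Q/16}\le9\tau$. ∎
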